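# How Often Must Bottleneck Assignment Sensitivity Intervals Be Recomputed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity analysis equips an optimal bottleneck assignment with one interval per weight, and nothing has to be recomputed while the weights stay inside their intervals. We ask how the intervals should be chosen when the weights keep changing and the aim is to recompute rarely, compared with a planner who knows the future. Every deterministic rule that looks only at the current weights, including the lexicographically largest intervals, has unbounded competitive ratio. For $n$ agents and weights in $\{1,\dots,U\}$, we prove that the optimal randomised ratio is $\Theta(n\log(nU))$. We also give a polynomial-time deterministic policy with ratio $O(n^2(1+\log_n U))$, which is optimal whenever $U$ is polynomial in $n$. For the bottleneck edge, we determine the deterministic and randomised ratios up to constant factors for all $n$ and $U$. Ties are allowed throughout.

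## 1. Introduction

The bottleneck assignment problem (BAP) matches agents to tasks so that the largest assigned weight is as small as possible. When the weights are travel times, it minimises the time at which the last vehicle of a fleet arrives. Such weights change with traffic and with each new measurement, so a decision maker has to keep checking that the current assignment is still optimal.

Sensitivity analysis makes this check local. Michael, Wood, Manzie and Shames (2022) attach an interval to every weight so that the assignment remains optimal under all simultaneous variations within the intervals. Each agent can then watch its own weights, and central recomputation is needed only when a weight leaves its interval.

Used in this way, the intervals should be judged by how long they last. We count the sets of intervals that an online policy issues, and compare this with the fewest that would have sufficed in hindsight. The wider intervals favoured by a static analysis turn out to give no guarantee on this ratio.

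### 1.1 Literature Review

Static measures of sensitivity include the stability radius (Sotskov, Leontev and Gordeev, 1995) and set tolerances (Jäger and Turkensteen, 2024). Averbakh (2000) treats bottleneck problems with interval weights under the regret criterion. Michael et al. (2022) introduce exclusive sets and, under uniqueness assumptions, construct the lexicographically largest intervals that preserve either the assignment or the bottleneck edge. Wood and Kamgarpour (2023) recompute these intervals repeatedly as path length estimates improve. For continuously moving weights, Munch, Wang and Wenk (2025) maintain the bottleneck value in a kinetic data structure. None of these works compares the number of recomputations with the hindsight optimum over intervals.

The closest results come from distributed monitoring, where such intervals are called filters. Yi and Zhang (2012) apply competitive analysis to tracking a changing value. Lam, Liu and Ting (2010) obtain an $O(d\log U)$ ratio for tracking dominance among $d$-dimensional points. Mäcker, Malatyali and Meyer auf der Heide (2016) obtain $O(k\log n+\log U)$ for tracking the $k$ largest of $n$ values. These papers count messages. We borrow the benchmark of an optimal offline choice of filters and count recomputations. Tracking the sorted order of all weights does not solve our problem, since that order can change at every step while a single set of intervals remains valid.

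We prove the following bounds on the best competitive ratio. To our knowledge, no finite ratio was previously known for either problem.

| Object preserved | Deterministic | Randomised |
|---|---|---|
| Bottleneck edge | $\Theta(n^2+\log U)$ | $\Theta(n\log n+\log U)$ |
| Bottleneck assignment | $\Theta(n^2)$ for $U\le n^{O(1)}$ | $\Theta(n\log n+n\log U)$ |

For larger $U$, we place the deterministic assignment ratio between $\Omega(n^2+n\log U)$ and $O(n^2(1+\log_nU))$, and we do not close this gap.

### 1.2 Organisation of Paper

Section 2 states the two monitoring problems and develops the common tools. Section 3 treats the bottleneck edge and proves the lower bounds for both problems. Section 4 treats the bottleneck assignment. Section 5 discusses running times and real-valued weights, and Section 6 concludes.

## 2. Preliminaries and Problem Formulation

Fix integers $n,U\ge2$ and write $[k]=\{1,\dots,k\}$. The edges $\mathcal E=[n]\times[n]$ join $n$ rows to $n$ columns, and an *assignment* is a perfect matching $\Pi\subseteq\mathcal E$. For weights $W=(w_e)$, let
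$$v(\Pi,W)=\max_{e\in\Pi}w_e,\qquad b(W)=\min_\Pi v(\Pi,W).$$
An assignment attaining $b(W)$ is *optimal*. A *bottleneck edge* is a heaviest edge of some optimal assignment. A *lexicographic assignment* is one whose weights, sorted in decreasing order, form the lexicographically smallest list. It is optimal and can be found in polynomial time (Burkard and Rendl, 1991).

For $l\le u$ in $[U]^{\mathcal E}$, the *box* $[l,u]$ consists of the real matrices $W$ with $l\le W\le u$. When we describe a box by listing bounds, all unlisted lower and upper bounds are $1$ and $U$.

**Definition 1 (Certificate).** A box *certifies* an assignment $\Pi$ if $\Pi$ is optimal for every matrix in the box. It certifies an edge $e$ if $e$ is a bottleneck edge of every matrix in the box. A box together with the object it certifies is an *assignment certificate* or an *edge certificate*, respectively.

These are the allowable interval arrays of Michael et al. (2022), written in terms of weights rather than perturbations. Clipping real intervals to $[1,U]$ and rounding them inwards loses no matrix of $[U]^{\mathcal E}$.

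**Definition 2 (Competitive Policy).** A *policy* receives $W_1,W_2,\ldots\in[U]^{\mathcal E}$ in turn. After receiving $W_t$, it must hold a certificate whose box contains $W_t$. Its *cost* is the number of times it adopts a certificate. Let $\mathrm{OPT}$ be the least cost achievable with knowledge of the whole sequence. A policy is *$\rho$-competitive* if there is a constant $\kappa$ such that its expected cost is at most $\rho\,\mathrm{OPT}+\kappa$ on every finite sequence fixed in advance.

**Problem 1.** Find the best competitive ratio for assignment certificates.

**Problem 2.** Find the best competitive ratio for edge certificates.

The obvious approach is to repeat a static analysis. Call a policy *memoryless* if it keeps its certificate until $W_t$ leaves the box, and then adopts a certificate determined by $W_t$ alone.

**Example 1.** Let
$$W=\begin{bmatrix}3&7\\2&1\end{bmatrix},\qquad W'=\begin{bmatrix}6&10\\2&1\end{bmatrix}.$$
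The lexicographically largest intervals split the gap between $w_{11}$ and $w_{12}$ equally. They require $w_{11}\le5\le w_{12}$ at $W$, and $w_{11}\le8\le w_{12}$ at $W'$. If $W$ and $W'$ alternate, these intervals are recomputed at every step. Yet the single box $w_{11},w_{22}\le6\le w_{12}$ contains both matrices and certifies the diagonal.

No other notion of largest intervals avoids this failure.

**Proposition 1.** For $n\ge4$ and $U\ge3$, no memoryless policy has a finite ratio for either problem. This holds even on sequences whose optimal assignment and bottleneck edge are unique and constant.

*Proof.* Let $f_i=(i,i+1)$, with indices modulo $n$. For distinct $i,j\in[4]$, define $W^{ij}=W^{ji}$ as follows. Edge $(1,1)$ has weight $2$. The other diagonal edges, and all $f_k$ with $k\ne i,j$, have weight $1$. All remaining edges have weight $3$. The diagonal is the only optimal assignment, and $(1,1)$ is the only bottleneck edge.

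The box chosen for $W^{ij}$ has lower bound at least $2$ on $f_i$ or $f_j$, because lowering both to $1$ creates an assignment of value $1$. Choose such an edge and say that its index beats the other index. There are six pairs and four indices, so some $j$ is beaten by two indices $i$ and $k$.

Each of $W^{ij}$ and $W^{jk}$ then lies outside the box chosen for the other, so alternating them costs one per step. However, starting from $W^{ij}$ and letting $f_i,f_k$ range over $[1,3]$ gives a certificate containing both matrices. Hence $\mathrm{OPT}=1$. ∎

### 2.1 Exclusive Sets and Epochs

For an edge $e$, define
$$\tau_e(W)=\min_{\Pi\not\ni e}v(\Pi,W),\qquad a_e(W)=\min_{\Pi\ni e}v(\Pi\setminus\{e\},W).$$
Both functions are non-decreasing in $W$ and independent of $w_e$. A set $S\not\ni e$ is *exclusive* for $e$ if every assignment avoiding $e$ meets $S$. If all weights on such a set are at least $x$, then $\tau_e\ge x$.

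The next lemma restates the characterisations behind Theorems 1 and 3 of Michael et al. (2022).

**Lemma 1.** The box $[l,u]$ certifies

(a) an assignment $\Pi$ if and only if $u_e\le\tau_e(l)$ for all $e\in\Pi$;

(b) an edge $e$ if and only if $a_e(u)\le l_e$ and $u_e\le\tau_e(l)$.

*Proof.* (a) For necessity, consider the matrix equal to $u_e$ on $e$ and to $l$ elsewhere. For sufficiency, take $W$ in the box and a heaviest edge $e$ of $\Pi$. Every assignment either contains $e$ or has value at least $\tau_e(l)\ge w_e$.

(b) The edge $e$ is a bottleneck edge of $W$ exactly when $a_e(W)\le w_e\le\tau_e(W)$. Take the worst matrix in the box for each inequality. ∎

Divide the input greedily into *epochs*, each a longest run of consecutive matrices lying in the box of one certificate. Every policy must adopt a new certificate after the first step of an epoch and no later than the first step of the next. Hence $\mathrm{OPT}$ is at least the number of epochs.

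The *hull* is the smallest box containing the matrices seen so far in the current epoch. From now on, $[l,u]$ denotes the hull unless stated otherwise. Within an epoch, $l$ only decreases and $u$ only increases. An object certified by the last hull of the epoch is certified by all the earlier hulls.

Our policies act only at the first step and when $W_t$ leaves the current box. At such an *update*, they adopt a certificate whose box contains the hull. In particular, every epoch begins with an update. The agents need only record the running minimum and maximum of their own weights between updates.

A policy of this kind is $R$-competitive if it makes at most $R$ updates per epoch in expectation. We call a bound imposed at an update *broken* if the hull violates it at the next update of the same epoch. Every update except the last of its epoch has a broken bound.

The following is the standard argument for uniform task systems (Borodin, Linial and Saks, 1992).

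**Lemma 2.** Suppose there is a family of $N$ certificates such that the box of every certificate is contained in the box of a member. Then some randomised policy is $(1+\ln N)$-competitive.

*Proof.* At the start of each epoch, order the family uniformly at random. Always hold the first member containing the hull. For the analysis, number the members in non-increasing order of how long they contain the hull. This numbering depends only on the input. Member $j$ is adopted only if it precedes members $1,\dots,j-1$ in the random order, which has probability $1/j$. Sum over $j$. ∎

We construct exclusive sets from the decomposition of Dulmage and Mendelsohn (1958). Let $G\subseteq\mathcal E$ contain no assignment, and let $\nu(G)$ be its maximum matching size. Let $A(G)$ be the set of rows missed by some maximum matching, and put
$$Z(G)=A(G)\times\{\text{columns with no }G\text{-neighbour in }A(G)\}.$$
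The set $Z(G)$ is disjoint from $G$, and there are at most $4^n$ sets of this form.

**Lemma 3.** (a) Every assignment meets $Z(G)$.

(b) Suppose $G_1\subseteq\dots\subseteq G_r$ contain no assignment, and $G_{i+1}$ meets $Z(G_i)$ for all $i<r$. Then $r\le n(n-\nu(G_1))$.

*Proof.* (a) Fix a maximum matching. The set $A(G)$ consists of the rows reachable from unmatched rows by alternating paths. Every neighbour of $A(G)$ is matched into $A(G)$, and $A(G)$ contains an unmatched row. Thus $A(G)$ has fewer than $|A(G)|$ neighbours, and every assignment sends one of its rows to a non-neighbour.

(b) Suppose $\nu(G_{i+1})=\nu(G_i)$, so that $A(G_i)\subseteq A(G_{i+1})$. Take $(j,k)\in G_{i+1}\cap Z(G_i)$ and a maximum matching of $G_i$ missing row $j$. Column $k$ must be matched, and its partner $j'$ lies outside $A(G_i)$. Replacing $(j',k)$ by $(j,k)$ shows that $j'\in A(G_{i+1})$.

The pair $(\nu(G_i),|A(G_i)|)$ therefore increases strictly in lexicographic order. It has at most $n(n-\nu(G_1))$ possible values. ∎

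## 3. Bottleneck Edge Monitoring

We treat Problem 2 first, because an edge certificate needs only two thresholds.

**Theorem 1.** The best ratio for Problem 2 is $\Theta(n^2+\log U)$ for deterministic policies and $\Theta(n\log n+\log U)$ for randomised policies.

The upper bounds are proved in Section 3.1 and the lower bounds in Section 3.2.

### 3.1 Constructing Edge Certificates

Let $\Pi\ni e$, let $S$ be exclusive for $e$, and let $p\le q$. By Lemma 1, a non-empty box of the form
$$p\le w_e\le q,\qquad w_f\le p\ \ (f\in\Pi\setminus\{e\}),\qquad w_f\ge q\ \ (f\in S)\tag{1}$$
certifies $e$.

A broken bound on $f\ne e$ may mean that a threshold is wrong, or only that $\Pi$ or $S$ is wrong. We treat it as an unreliable answer in a binary search, in the spirit of Rivest et al. (1980). Give the integers of $[a_e(u),l_e]$ and $[u_e,\tau_e(l)]$, respectively, the masses
$$\mu(x)=2^{-|\{f:\,u_f>x\}|},\qquad \mu'(x)=2^{-|\{f:\,l_f<x\}|}.$$
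A *median* is an integer with at least half of the total mass on each side, counting the integer itself on both sides.

**Algorithm 1 (one update).**

1. Find an edge $e$ certified by the hull.
2. If $b(l)=b(u)=x$, impose $w_f\le x$ whenever $u_f\le x$, and $w_f\ge x$ whenever $l_f\ge x$.
3. Otherwise, let $p$ and $q$ be medians of $\mu$ and $\mu'$. Let $\Pi$ attain $a_e(u)$, let $S=\{f\ne e:l_f\ge\tau_e(l)\}$, and impose (1).

**Lemma 4.** Algorithm 1 is $O(n^2+\log U)$-competitive. Some randomised policy for Problem 2 is $O(n\log n+\log U)$-competitive.

*Proof.* In both cases of the algorithm, the new box contains the hull and certifies $e$ by Lemma 1. In line 2, $x$ is the optimal value of the first matrix of the epoch. Each of the at most $2n^2$ bounds used there can be broken only once.

In line 3, a certified edge satisfies $l_e=b(l)<b(u)=u_e$, and $w_e=b(W)$ throughout the hull. Two distinct edges cannot both do so. Hence $e$ is the same at all such updates of the epoch. The total mass of $\mu$ therefore never increases, and it lies between $2^{-n^2}$ and $U$.

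If $w_e\ge p$ is broken, all $x\ge p$ leave the support of $\mu$. If $w_f\le p$ is broken, then $u_f$ rises from at most $a_e(u)$ to more than $p$, so the mass of each $x\le p$ is at least halved. In either case the total falls by at least a quarter. This can happen only $O(n^2+\log U)$ times.

The argument for $\mu'$ is symmetric. Breaking $w_e\le q$ removes all $x\le q$, and breaking $w_f\ge q$ at least halves the mass of all $x\ge q$.

For the randomised bound, let $[l,u]$ be any box certifying $e$. It is contained in the box (1) with $p=l_e$, $q=u_e$, $\Pi$ attaining $a_e(u)$, and
$$S=Z(\{f\ne e:l_f<q\})\setminus\{e\}.$$
There are at most $n\cdot n!\,4^nU^2$ such certificates. Apply Lemma 2. ∎

### 3.2 Constructing Hard Sequences

**Lemma 5.** (a) For both problems, every deterministic policy has ratio at least $n(n-1)/2$.

(b) For both problems, every randomised policy has ratio $\Omega(n\log n)$.

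(c) Let $h=\lfloor\log_2U\rfloor$. Every randomised policy has ratio at least $\lfloor n/2\rfloor h/2$ for Problem 1, and at least $h/2$ for Problem 2.

*Proof.* In each case we build a sequence that lies in one certificate and forces the stated expected cost from any initial state. Repeating the construction absorbs the constant $\kappa$. In (b) and (c) the sequence is random and independent of the policy, so averaging gives a fixed sequence.

For $G\subseteq\mathcal E$ containing an assignment, let $W_G$ equal $1$ on $G$ and $2$ elsewhere. A decreasing sequence of such graphs lies in one certificate of either kind: fix the weights of an assignment of the last graph at $1$.

Any certificate containing $W_G$ yields an assignment $\Pi\subseteq G$ and an edge $e\in\Pi$ with the following property:

(∗) If $G'$ contains an assignment but does not contain $\Pi\setminus\{e\}$, then $W_{G'}$ lies outside the box.

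For an assignment certificate, take its assignment and any edge of it. For an edge certificate, take its edge $e$, whose lower bound is $1$. Lemma 1(b) gives $\Pi\ni e$ whose other edges have upper bound $1$.

(a) Start with $G=\mathcal E$. Suppose $G$ contains an assignment other than the policy's current $\Pi$. That assignment omits at least two edges of $\Pi$, so we can delete an omitted edge other than $e$. By (∗), this forces a new certificate.

Continue until $G$ has a unique assignment, and relabel it as the diagonal. For $i\ne j$, at most one of $(i,j)$ and $(j,i)$ remains. Hence at least $n(n-1)/2$ edges were deleted.

(b) We may assume $n\ge8$. Let $m$ be the largest power of two not exceeding $n$. Start with a complete $m\times m$ block and $n-m$ further diagonal edges.

Split each block of size $s\ge8$ as follows. Divide its columns into two halves, and allocate its rows to the halves by a uniformly random equal partition. Reveal the rows two at a time in a fixed order, deleting the edges from each revealed row to the half it was not allocated. The graph always contains an assignment, and the block ends as two complete blocks.

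After $r\le s/4$ rows have been revealed, any given unrevealed row goes to either half with conditional probability at least $(s/2-r)/(s-r)\ge1/3$. One of the next two rows is not the row of $e$, and its edge in $\Pi$ is deleted with probability at least $1/3$. By (∗), the first $s/8$ pairs cost at least $s/24$ in expectation. Summing over all blocks gives $m(\log_2m-2)/24$.

(c) Put $k=\lfloor n/2\rfloor$ for Problem 1 and $k=1$ for Problem 2. Row $i\le k$ has weight $x_i$ in column $2i-1$, weight $y_i$ in column $2i$, and weight $U$ elsewhere. All other rows consist of ones. An idle row has $(x_i,y_i)=(1,U)$.

Activate the $k$ rows one at a time. The active row starts at $(x,y)=(1,2^h)$. Replace the integer interval $[x,y]$ by a uniformly random half $h$ times, ending at a single point $\theta_i$, and then make the row idle again. The bounds $x_i\le\theta_i\le y_i$, with all other weights fixed, give one certificate for the whole sequence.

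At each halving, the next pair is $(x,z)$ or $(z+1,y)$ for some $x\le z<y$. A box containing both also contains $(x,y)$ and $(z+1,z)$. Let $f$ be the edge carrying $x$.

Such a box certifies no assignment, because every optimal assignment at $(x,y)$ uses $f$ and none at $(z+1,z)$ does. It also certifies no edge. The matrices at $(x,y)$ and $(z+1,y)$ differ only on $f$ and have different optimal values, so only $f$ could be certified. But $f$ is not a bottleneck edge at $(z+1,z)$.

Each of the $kh$ halvings therefore forces a new certificate with probability at least $1/2$. ∎

Lemmas 4 and 5 prove Theorem 1.

## 4. Bottleneck Assignment Monitoring

An assignment certificate may need a different threshold and exclusive set for each assigned edge. Let $L=\lfloor\log_nU\rfloor+1$.

**Theorem 2.** The best randomised ratio for Problem 1 is $\Theta(n\log(nU))$.

**Theorem 3.** Algorithm 2 below is deterministic and $(4L+3)n^2$-competitive for Problem 1. Every deterministic policy has ratio $\Omega(n^2+n\log U)$. In particular, the best deterministic ratio is $\Theta(n^2)$ when $U\le n^{O(1)}$.

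The lower bounds in both theorems follow from Lemma 5.

### 4.1 Constructing All Exclusive Sets from One Ordering

Choosing $n$ exclusive sets independently would give only $O(n^2+n\log U)$ in Lemma 2. The next lemma shows that one ordering of the agents generates them all, even when their thresholds differ. Its recursion is related to the hierarchy of strong components of Tarjan (1983).

**Lemma 6.** Let the box $[l,u]$ certify the diagonal assignment, and let $T=\{i:u_{ii}>b(l)\}$. There is a linear order $\preceq$ on $[n]$ such that
$$l_{jk}\ge u_{ii}\quad\text{whenever } i\in T,\ k\preceq i\preceq j,\ j\ne k.\tag{2}$$

*Proof.* Regard each off-diagonal edge $(j,k)$ as an arc $j\to k$ of weight $l_{jk}$. No $i\in T$ lies on a directed cycle whose arcs are all lighter than $u_{ii}$. Indeed, all diagonal entries of $l$ are at most $b(l)<u_{ii}$, so exchanging along such a cycle would give $\tau_{(i,i)}(l)<u_{ii}$, contrary to Lemma 1.

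We order each subset $X\subseteq[n]$ by induction on its size, so that (2) holds within $X$. If $X\cap T$ is empty, any order works. Otherwise choose $i\in X\cap T$ with $u_{ii}$ largest. Let $R$ be the set of other vertices reachable from $i$ within $X$ along arcs lighter than $u_{ii}$, and let $Q=X\setminus(R\cup\{i\})$. Place $Q$ first, then $i$, then $R$, ordering $Q$ and $R$ by induction.

An arc from $R\cup\{i\}$ to $Q$ has weight at least $u_{ii}$ by the definition of $R$. So does an arc from $R$ to $i$, by the first paragraph. As $u_{ii}$ is largest, these arcs satisfy every instance of (2) within $X$. All other backward arcs lie within $Q$ or within $R$, where the induction applies. ∎

*Proof of Theorem 2.* Take any assignment certificate with box $[l,u]$, and relabel the columns so that its assignment is the diagonal. Put $\beta=b(l)$, $\theta_i=\max(\beta,u_{ii})$ and $Z=Z(\{f:l_f<\beta\})$. With the order from Lemma 6, consider the box
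$$w_{ii}\le\theta_i,\qquad w_f\ge\beta\ \ (f\in Z),\qquad w_{jk}\ge\theta_i\ \ (\theta_i>\beta,\ k\preceq i\preceq j,\ j\ne k).$$
It contains $[l,u]$.

Every assignment meets $Z$, so $\tau_e\ge\beta$ on this box for every $e$. The rectangle $\{j\succeq i\}\times\{k\preceq i\}$ has $n+1$ rows and columns in total, so it too meets every assignment. Removing $(i,i)$ from it leaves an exclusive set for $(i,i)$. Thus $\tau_{(i,i)}\ge\theta_i$ for every $i$, and the box certifies the diagonal by Lemma 1.

This certificate is determined by the assignment, the order, $Z$, $\beta$ and $\theta_1,\dots,\theta_n$. There are at most $(n!)^2\,4^nU^{n+1}$ choices, and Lemma 2 gives the ratio $O(n\log(nU))$. ∎

### 4.2 Constructing Certificates Deterministically

The deterministic policy gives individual thresholds to at most $n$ edges per epoch. All other assigned edges share one threshold, called the *floor*.

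What the policy learns about an exclusive set survives an increase of its threshold. What it learns about the available assignments survives a decrease of the floor. We therefore search for individual thresholds upwards and for the floor downwards.

For an integer interval $[x,y]\subseteq[U]$, let $n^h$ be the largest power of $n$ dividing one of its members. Let $\mathrm{lo}(x,y)$ and $\mathrm{hi}(x,y)$ be the least and greatest multiples of $n^h$ in the interval.

**Lemma 7.** A nested decreasing sequence of non-empty integer intervals in $[U]$ splits into at most $L$ consecutive runs. Within each run, $\mathrm{lo}$ is non-decreasing, $\mathrm{hi}$ is non-increasing, and each takes at most $n-1$ values.

*Proof.* The exponent $h\in\{0,\dots,L-1\}$ never increases. While it is constant, the set of multiples of $n^h$ in the interval only shrinks. This set has at most $n-1$ members, since it contains no multiple of $n^{h+1}$. ∎

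The policy stores a *reference assignment* $M$ and a level $\gamma$. Given the hull, define for $e\in M$
$$\beta=b(l),\qquad G(x)=\{f:l_f<x\},\qquad H_e(x)=(G(x)\cup M)\setminus\{e\},$$
$$c_e=\min_{\Pi\not\ni e}\ \max_{f\in\Pi\setminus M}l_f.$$
Thus $H_e(x)$ contains no assignment exactly when $x\le c_e$.

Call $e\in M$ *pinned* if $u_e\le c_e$. Let $\alpha$ be the least $x\in[U]$ for which the pinned edges together with $\{f:u_f\le x\}$ contain an assignment. While $M$ is fixed and the hull grows, each $c_e$ is non-increasing and $\alpha$ is non-decreasing.

**Algorithm 2 (one update).**

1. If this is the first update of the epoch, or if $\beta<\gamma$, perform a *reset*. Let $M$ be a lexicographic assignment for $l$, and set
$$\gamma=\max\big(\{1\}\cup\{l_e:e\in M,\ c_e\le l_e\}\big).$$
2. Set the floor to $\theta=\gamma$ if $\alpha\le\gamma$, and to $\theta=\mathrm{hi}(\alpha,\beta)$ otherwise.
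3. Let $I$ be the set of pinned edges with $u_e>\theta$. For $e\in I$, put $\theta_e=\mathrm{lo}(u_e,c_e)$.
4. Choose an assignment $\Pi\subseteq I\cup\{f:u_f\le\theta\}$ and impose the following bounds.
   - (B1) $w_f\le\theta$ for $f\in\Pi\setminus I$.
   - (B2) $w_e\le\theta_e$ for $e\in I$.
   - (B3) $w_f\ge\theta_e$ for $e\in I$ and $f\in Z(H_e(\theta_e))\setminus\{e\}$.
   - (B4) If some $g\in I$ has $l_g\ge\theta$, then $w_g\ge\theta$ for one such $g$.
   - (B5) If there is no such $g$, then $w_f\ge\theta$ for $f\in Z(G(\theta))$.

The level $\gamma$ records the highest weight at which a tie makes the choice of $M$ ambiguous. The next lemma shows that $M$ is correct above both $\gamma$ and $\beta$. For the rest of the analysis, fix an epoch and an assignment $\Pi^*$ certified by its last hull.

**Lemma 8.** Let $(M,\gamma)$ be created at a reset. Consider the hull at that update or at any later update of the epoch, and let $x=\max(\beta,\gamma)$. Then $v(M,l)\le x$. Moreover, every $e\in\Pi^*$ with $u_e>x$ lies in $M$ and is pinned relative to $M$. Consequently $\alpha\le x$, where $\alpha$ is computed relative to $M$.

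*Proof.* Let $l^\circ$ and $c^\circ$ denote the values at the reset. Edges of $M\cap\Pi^*$ have $l_e\le v(\Pi^*,l)=\beta$. Let $C$ be an alternating cycle of $M\triangle\Pi^*$, and choose $g\in C\cap M$ with $l^\circ_g$ largest.

Suppose $l^\circ_g>x$. Then $l^\circ_g>\gamma$, so $c^\circ_g>l^\circ_g$. The assignment $M\triangle C$ avoids $g$, so some $f\in C\cap\Pi^*$ has $l^\circ_f>l^\circ_g$. The assignment $\Pi^*\triangle C$ avoids $f$, which gives
$$\tau_f(l)\le\max(\beta,l^\circ_g)=l^\circ_g<l^\circ_f\le u_f.$$
This contradicts Lemma 1. Hence $l^\circ_g\le x$, and $v(M,l)\le x$ follows from $l\le l^\circ$.

Now let $e\in\Pi^*$ have $u_e>x$. Then $\tau_e(l)\ge u_e>v(M,l)$, so $e\in M$. Every assignment avoiding $e$ has an edge $f$ with $l_f\ge u_e$, and this edge cannot lie in $M$. Thus $c_e\ge u_e$. Finally, $\Pi^*$ itself shows that $\alpha\le x$. ∎

After line 1 we have $\gamma\le\beta$, because a lexicographic assignment is optimal. Lemma 8 then gives $\alpha\le\beta$, so the algorithm is well defined. It also shows that at every update
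$$\max(\alpha,\gamma)\le\theta\le\beta,\qquad F:=\{e\in\Pi^*:u_e>\beta\}\subseteq I.\tag{3}$$
The set $F$ only grows during the epoch.

We need one further lemma, which says that resets do not undo earlier progress. Superscripts indicate the update at which a quantity is evaluated.

**Lemma 9.** The following hold within an epoch.

(a) The sequence of floors splits into at most $L+1$ consecutive non-increasing runs, and takes at most $n(L+1)$ distinct values.

(b) At most $n$ edges ever belong to $I$.

(c) If $e\in I$ at updates $s<t$, then $H^s_e(y)\subseteq H^t_e(y)$ for all $y\ge u^s_e$, and $[u^t_e,c^t_e]\subseteq[u^s_e,c^s_e]$.

*Proof.* See Appendix A. ∎

*Proof of Theorem 3.* The hull satisfies (B1)–(B5). By Lemma 3(a), the edges in (B3) form an exclusive set for $e$, so $\tau_e\ge\theta_e$ on the new box for each $e\in I$.

Every assignment also has value at least $\theta$ on the new box. Under (B4), it contains $g$ or an edge with lower bound at least $\theta_g>\theta$. Under (B5), it meets $Z(G(\theta))$, which is defined because $\theta\le\beta$. By (B1), (B2) and Lemma 1, the box certifies $\Pi$.

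We now count the updates of the epoch at which a bound of each type is broken.

*Type (B1).* After the bound on $f$ is broken, $u_f$ exceeds the floor for the rest of the current run of Lemma 9(a). Each edge therefore contributes at most once per run, giving at most $n^2(L+1)$ updates.

*Types (B2) and (B3).* Fix an edge $e$. By Lemmas 9(c) and 7, the updates with $e\in I$ split into at most $L$ runs. In each run, $\theta_e$ is non-decreasing and takes at most $n-1$ values. Breaking (B2) excludes the current value permanently, so it happens at most $n-1$ times per run.

By Lemma 9(c), the graphs $H_e(\theta_e)$ increase along a run. Each has matching number $n-1$, since it contains $M\setminus\{e\}$ and no assignment. Breaking (B3) puts an edge of $Z(H_e(\theta_e))$ into all later graphs of the run. By Lemma 3(b), this happens at most $n$ times per run.

Using Lemma 9(b), these two types contribute at most $nL(2n-1)$ updates.

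*Type (B4).* Once $w_g\ge\theta$ is broken, the same pair $(g,\theta)$ is never used again. Lemmas 9(a) and 9(b) give at most $n^2(L+1)$ updates.

*Type (B5).* Let $d_x$ be the number of edges of $\Pi^*$ with weight $x$ in the first matrix of the epoch, so that $\sum_xd_x=n$. When (B5) is used, every edge of $\Pi$ has $l_f\le\theta$. Together with (3), this gives $\theta=\beta$.

At such an update, an edge $f\in\Pi^*$ with $l_f\ge\theta$ is not in $I$. By (3) it is not in $F$, so $l_f=u_f=\theta$. There are at most $d_\theta$ such edges, and hence $\nu(G(\theta))\ge n-d_\theta$.

For a fixed value of $\theta$, the graphs $G(\theta)$ increase with time. Lemma 3(b) therefore allows at most $nd_\theta$ updates with this floor and a broken bound of type (B5). Summing over $\theta$ gives $n^2$.

Including the last update, the epoch has at most
$$2n^2(L+1)+nL(2n-1)+n^2+1\le(4L+3)n^2$$
updates. ∎

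**Example 2.** Run Algorithm 2 on the alternating sequence of Example 1. At $W$, the reference is the diagonal, $\gamma=\alpha=\theta=1$, and $I=\{(1,1)\}$. Since $\mathrm{lo}(3,7)=4$, the bounds are $w_{22}\le1$ and $w_{11}\le4\le w_{12}$. The matrix $W'$ triggers an update, which moves the threshold to $\mathrm{lo}(6,7)=6$. No further update occurs.

## 5. Computational Complexity

Let $B(n)\ge n^2$ be the time needed to solve one dense BAP. We have $\tau_e(l)=b(l)$ for every edge outside a fixed optimal assignment for $l$, so all values $\tau_e(l)$ can be found with $n+1$ calls to a solver. By Lemma 1, one further matching computation decides whether the hull certifies an assignment, and hence whether the epoch has ended.

Each $c_e$, and then $\alpha$, is the value of one BAP. Each set $Z(\cdot)$ needs one maximum matching. An update of Algorithm 2 therefore takes $O(nB(n))$ time, in addition to $O(n)$ evaluations of $\mathrm{lo}$ and $\mathrm{hi}$ and at most one lexicographic assignment.

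Algorithm 1 can find a certified edge by testing Lemma 1(b) on every edge. Its masses are piecewise constant with at most $n^2+1$ pieces, so its medians are computable in time polynomial in $n$ and $\log U$. The randomised policies search exponentially large families, and we do not claim polynomial running time for them.

The bounds also apply to real weights in $[1,\Delta]$ if a relative error $\varepsilon$ is acceptable, much as in Mäcker et al. (2016). Let $\varphi(w)=1+\lfloor\log_{1+\varepsilon}w\rfloor$. This map commutes with minima and maxima, and the proof of Lemma 1 holds for real boxes. Hence $\varphi$ maps certificates to certificates and cannot increase $\mathrm{OPT}$.

Running our policies on $\varphi(W_t)$ thus maintains a $(1+\varepsilon)$-optimal assignment. The ratios of Theorems 2 and 3 hold against the exact offline optimum, with $U=\varphi(\Delta)$. They are $O(n\log n)$ and $O(n^2)$ whenever $\log\Delta$ and $1/\varepsilon$ are polynomial in $n$. Some such tolerance is necessary, since Lemma 5(c), after rescaling, excludes any finite ratio for exact real weights.

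## 6. Conclusion

Repeating a deterministic static sensitivity analysis can require arbitrarily many more recomputations than necessary. Using the range that each weight has visited gives finite guarantees. For polynomially bounded weights, the best ratios are $\Theta(n^2)$ deterministically and $\Theta(n\log n)$ with randomisation, for both the bottleneck edge and the assignment. The two problems separate as precision grows: the edge pays $\log U$, while the assignment pays at least order $n\log U$.

Two questions remain open. The first is whether a deterministic policy can achieve $O(n^2+n\log U)$ for assignments for every $U$. The second is whether the optimal randomised ratios can be attained in polynomial time.

## Appendix A. Proof of Lemma 9

(a) We first show that $F$ grows strictly between consecutive resets $s<r$. Let $(M,\gamma)$ be created at $s$. Since $\beta^r<\gamma$, we have $\gamma>1$, so some $g\in M$ satisfies $c^s_g\le l^s_g=\gamma$. By (3), each $e\in F^s$ is pinned, with $c^s_e\ge u^s_e>\beta^s\ge\gamma$. Hence $F^s\subseteq M\setminus\{g\}$.

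Suppose $F^r=F^s$. Every $f\in\Pi^*\setminus F^s$ then satisfies
$$l^s_f\le u^r_f\le\beta^r<l^s_g.$$
The assignments $\Pi^*$ and $M$ share $F^s$, and all remaining edges of $\Pi^*$ are lighter than $g$ under $l^s$. This contradicts the lexicographic choice of $M$. There are therefore at most $n+1$ resets, and $\gamma$ decreases at each reset after the first.

Suppose now that $\alpha>\gamma$ at some update. At the next update, $\alpha$ computed with the same $M$ still exceeds $\gamma$. Lemma 8 gives $\alpha\le\max(\beta,\gamma)$, so $\beta>\gamma$ and no reset occurs. By induction, there are no further resets, $\alpha$ stays above $\gamma$, and the intervals $[\alpha,\beta]$ are nested from then on.

The floors thus consist of an initial non-increasing run of at most $n+1$ values of $\gamma$, followed by at most $L$ runs given by Lemma 7. The number of distinct values is at most $n+1+L(n-1)\le n(L+1)$.

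(b) Let $e\in I$ at update $s$, when the stored pair is $(M,\gamma)$. We show that $e$ belongs to the last reference assignment of the epoch. This is immediate if there is no later reset.

Otherwise, let $r$ be the first reset after $s$, so that $\beta^r<\gamma$. Apply Lemma 8 to $(M,\gamma)$ and the hull at $r$, where $x=\gamma$.

Suppose $e\notin\Pi^*$. Since $e$ is pinned at $s$, some $f\in\Pi^*\setminus M$ has
$$u^r_f\ge l^s_f\ge c^s_e\ge u^s_e>\theta^s\ge\gamma.$$
Lemma 8 puts $f$ in $M$, a contradiction. Hence $e\in\Pi^*$, and $u^r_e>\gamma>\beta^r$ gives $e\in F^r$. Since $F$ only grows, (3) puts $e$ in every later reference assignment.

(c) If no reset occurs after $s$ and up to $t$, the inclusion of graphs holds because $l$ only decreases. Otherwise, let $r$ be the first such reset. Lemma 8 gives
$$v(M^s,l^r)\le\gamma^s<u^s_e\le y.$$
Thus $M^s\subseteq G^t(y)$, and again $H^s_e(y)\subseteq H^t_e(y)$.

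Finally, take $y=c^t_e$, which satisfies $y\ge u^t_e\ge u^s_e$. The graph $H^t_e(y)$ contains no assignment, so neither does $H^s_e(y)$. Therefore $c^s_e\ge c^t_e$, and the intervals are nested. ∎
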